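# A Computable Regret Exponent for General Parametric Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret rates for nonlinear parametric bandits are usually derived one model at a time, and the familiar √n rate needs assumptions that many models violate. We study every Hölder-continuous reward model on compact sets that can be written with arithmetic, comparisons, exponentials and logarithms. This includes ReLU and sigmoid networks with bounded weights. We prove that the minimax regret $R(n)$ of each such model obeys a power law, $R(n)+\sqrt n=n^{\alpha+o(1)}$. For semialgebraic models, $\alpha$ can be computed to any precision from the formula of the model. An elimination algorithm that samples uniformly from explicit action sets comes arbitrarily close to this exponent with high probability. No convexity, identifiability or eluder-dimension condition is needed. We also prove that $\sqrt n$ is the exact limit of such a theory. If it is replaced by any smaller power of $n$, the exponent can fail to exist, and approximating it is as hard as the halting problem.**

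## I. Introduction

In a parametric bandit, the mean reward of an action $x$ is a known function $r(\theta_\star,x)$ of an unknown parameter $\theta_\star\in\mathbb R^d$. Dong, Wang and Yang [1] seek one inexpensive method for general functions $r$, based on elimination and uniform sampling. They state a high-probability regret bound of order $d\sqrt{n\log(n/\delta)}$. They assume that the loss of every single observation is strongly convex in $\theta$, which in effect makes every action informative about the whole parameter.

Without that assumption, even smooth two-parameter models can have regret polynomially larger than $\sqrt n$ (Example 1). Three questions then arise. First, does a general parametric model have a regret exponent at all? Second, can it be found from the formula for $r$? Third, do elimination and uniform sampling suffice to attain it?

We answer these questions as follows.

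1) **A power law for every model.** The minimax regret, floored at $\sqrt n$, always has an exponent. One algorithm computes it for all semialgebraic models.
2) **Elimination with a high-probability bound.** Eliminating parameters and sampling actions uniformly attains the exponent up to any fixed slack. The method uses nearly linearly many operations in $n$ and stores logarithmically many numbers.
3) **A sharp threshold.** Existence and computability both fail arbitrarily close below $\sqrt n$.

### A. Related Work

The eluder dimension [2] gives upper bounds that need not be tight. The closest work concerns the decision-estimation coefficient (DEC) [3]–[5]. At each horizon, it bounds minimax regret from above and below by an optimization over distributions and reference models. That optimization is infinite-dimensional, and these works do not show that its value follows a power law or that its growth rate is computable. Our statistical quantity is a variant of the constrained DEC and of the allocation programs in [6], [7]. Lemma 3 adapts the change-of-measure arguments of [4], [5].

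General exponent theorems are known for finite partial monitoring [8] and for passive Bayesian learning of analytic models [9]. Hanneke and Yang [10] show that bandit learnability can be independent of set theory. Our negative result concerns Turing computability for explicit continuous models of fixed dimension.

We borrow two algorithmic ideas. Testing a majority hypothesis and cutting on a counterexample comes from query learning [11]. The two-threshold greedy procedure in Lemma 2 adapts parallel and local algorithms for covering programs [12], [13]. Our main new step is that a bounded number of rounds of such a procedure can be written as a formula over the reals. Volumes of tame families are studied in [14], but we need only an elementary substitute.

TABLE I. Comparison with earlier results.

| Paper | Model | Conclusion |
|---|---|---|
| [1] | Strongly convex per-sample loss | Stated $\tilde O(d\sqrt n)$ upper bound |
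| [2] | Bounded eluder dimension | Upper bound |
| [3]–[5] | General classes | Variational bounds at each $n$ |
| [8] | Finite partial monitoring | Exponent in $\{0,1/2,2/3,1\}$ |
| **Theorem 1** | **Definable parametric** | **Exponent exists above $\sqrt n$; computable if semialgebraic** |
| **Theorem 2** | **Semialgebraic** | **Both fail below $\sqrt n$** |

## II. Preliminaries

A *model* consists of nonempty compact sets $\Theta\subseteq[0,1]^d$ and $\mathcal D\subseteq[0,1]^k$ and a function $r:\Theta\times\mathcal D\to[0,1]$. At time $t$ the agent plays $x_t\in\mathcal D$ and observes $y_t$, which equals $r(\theta_\star,x_t)$ plus noise. Put $r^*(\theta)=\max_x r(\theta,x)$ and

$$\mathrm{Reg}(n)=\sum_{t=1}^n\big[r^*(\theta_\star)-r(\theta_\star,x_t)\big],\qquad R(n)=\inf_{\text{policies}}\ \sup_{\theta_\star\in\Theta}\mathbb E\,\mathrm{Reg}(n).$$

Policies may be randomized and may depend on $n$ and the model.

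A set or function is *semialgebraic* if it is described by polynomial inequalities, logical connectives and quantifiers over real variables. It is *definable* if the description may also use $\exp$ and analytic functions restricted to compact boxes. Both classes are closed under suprema and infima.

**Assumption 1 (Reward function).** *The model is definable, and $r$ is Hölder continuous of order $1/q$ for some integer $q\ge1$.*

**Assumption 2 (Noise).** *The noise variables are independent standard Gaussians.*

Our upper bounds also hold for conditionally 1-sub-Gaussian noise. We use the following standard facts [15]–[17].

- **(F1)** Definable sets are Borel. In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals.
- **(F2)** A definable family of sets has finite VC dimension.
- **(F3)** A bounded definable function of $\varepsilon>0$ has a limit as $\varepsilon\to0$.
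- **(F4)** Semialgebraic sentences with rational coefficients are decidable. A continuous semialgebraic function on a compact set is Hölder. A positive semialgebraic function of $\varepsilon$ is asymptotic, as $\varepsilon\to0$, to a constant times a rational power of $\varepsilon$.

All distances are in the maximum norm. We extend $r$ to $[0,1]^d\times[0,1]^k$ by sending each argument to its lexicographically first nearest point in $\Theta$ or $\mathcal D$. This preserves definability and leaves the bandit problem unchanged.

Call $\theta'$ a *$\xi$-twin* of $\theta$ if $\sup_x|r(\theta,x)-r(\theta',x)|\le\xi$. Define twins of actions symmetrically. With $c=2q\max(d,k)$, for all small $\xi$,

$$\text{the $\xi$-twins of any parameter or action have volume at least }\xi^{c}.\tag{1}$$

Indeed, every point within $\xi^{2q}$ of the projection of $\theta$ is a $\xi$-twin of $\theta$, and likewise for actions.

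For a *reference function* $h:[0,1]^k\to[0,1]$ with maximum $h^*$, and for $\varepsilon\in(0,1)$, define

$$g(x)=h^*+\varepsilon-h(x)\in[\varepsilon,2],\qquad a(\theta,x)=\frac{\varepsilon\,(r(\theta,x)-h(x))^2}{g(x)}\in[0,1].\tag{2}$$

Here $g(x)$ is the nominal cost of playing $x$, and $a(\theta,x)$ measures information per unit cost.

Our reference functions are medians. For $\vartheta=(\theta_1,\dots,\theta_m)$, let $h_\vartheta(x)$ be the median of $r(\theta_1,x),\dots,r(\theta_m,x)$. Call $\vartheta$ *balanced* for a set $V$ if, for every $x$, each of

$$\{\theta\in V:r(\theta,x)>h_\vartheta(x)\},\qquad\{\theta\in V:r(\theta,x)<h_\vartheta(x)\}$$

has at most $3/4$ of the volume of $V$.

By (F2) and VC uniform convergence [18], there is an odd $m$ with the following property. For any $V$ of positive volume, with probability at least $1/2$, a sample of $m$ uniform points estimates the relative volume of every strict sublevel and superlevel set of every $r(\cdot,x)$ to within $1/4$. Such a sample is balanced. We fix this $m$.

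## III. Algorithm

Algorithm 1 keeps a set $V$ of surviving parameters. Each *epoch* draws a median model $h$ from $V$. It then checks, at finer and finer accuracy, that no action is much better than $h^*$. If every check passes, it plays a maximizer of $h$. Any detected discrepancy eliminates part of $V$ and starts a new epoch.

Fix a rational $\eta\in(0,1/10]$. Section V constructs constants $K$, $\varepsilon_0$ and $\gamma>2$, together with definable action sets $\mathcal A_1(\vartheta,\varepsilon),\dots,\mathcal A_K(\vartheta,\varepsilon)$ of positive volume. Put $\Lambda=\lceil C_0\log(2n/\delta)\rceil$ for a large constant $C_0$. Constants may depend on the model and on $\eta$, but never on $n$ or $\delta$.

**Algorithm 1** Parameter elimination with uniform sampling

```
1: V ← [0,1]^d.
2: repeat until n rounds have been played            (an epoch)
3:   Draw ϑ = (θ_1,…,θ_m) uniformly from V. Set h ← h_ϑ.
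4:   for ε = ε_0, ε_0/2, … while ε ≥ n^(−1/γ)        (a stage)
5:     M ← ε^(−γ).
6:     repeat ⌈2ΛM⌉ times                            (a trial)
7:       Draw j uniformly from {1,…,K}, and x uniformly from A_j(ϑ,ε).
8:       Draw u uniformly from (0,1). Set b ← min(1/u, 2M).
9:       TEST(x, ⌊10Λbε/g(x)⌋).
10:  TEST(a maximizer of h, ∞).

TEST(x,T): Play x at most T times. After each play, let s be the number
of plays in this call, and let Σ be the sum of y − h(x) over them.
If |Σ| > 2√(sΛ), raise an alarm: set
     V ← {θ ∈ V : sign(Σ)·(r(θ,x) − h(x)) > 0}
and start a new epoch.
```

If $V$ ever has volume zero, the algorithm plays arbitrarily.

## IV. Main Theory

**Theorem 1.** *Under Assumptions 1 and 2, there is a number $\alpha\in[1/2,1)$ with the following properties.*

*(i) $R(n)+\sqrt n=n^{\alpha+o(1)}$.*

*(ii) There is an algorithm that, given a rational $\eta\in(0,1/10]$ and a formula with rational coefficients for a continuous semialgebraic model, returns a rational number within $3\eta$ of $\alpha$.*

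*(iii) For every $\theta_\star$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(n)\le C\,n^{\alpha+3\eta}\log^4(2n/\delta).$$

*On the same event it stores $O(\Lambda)$ real numbers and uses $O(n\Lambda^2)$ operations.*

In (iii), an operation is an evaluation of a fixed definable function, a rounding, or a uniform draw in lines 3, 7 or 8. Uniform sampling from a described set is also a primitive in [1]. The theorem concerns dependence on $n$, and its constants can be very large.

The term $\sqrt n$ in (i) can be dropped for any model with $R(n)\ge n^{1/2-o(1)}$. In general it cannot be lowered.

**Theorem 2.** *For every $b<1/2$ there are $b<b_0<b_1<1/2$ with the following properties.*

*(i) Some continuous semialgebraic model satisfies*

$$\liminf_{n\to\infty}\frac{\log R(n)}{\log n}\le b_0,\qquad\limsup_{n\to\infty}\frac{\log R(n)}{\log n}\ge b_1.$$

*(ii) From any Turing machine one can compute a continuous semialgebraic model with rational coefficients such that $R(n)\le n^{b_0+o(1)}$ if the machine never halts, and $R(n)\ge n^{b_1}/4$ for all large $n$ if it halts.*

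*The dimensions $d$ and $k$ of these models are absolute constants.*

**Example 1 (Every rational exponent occurs).** For rational $p>0$, let $\theta=(w,u)\in[0,1]^2$, $x\in[0,1]$, and

$$r(\theta,x)=w^p\big(1-(x-u)^2/w^2\big)_+^{\lceil p\rceil+1},$$

with $r=0$ at $w=0$. Take $h=0$, $w^p=\varepsilon$ and $u$ uniform. Then $\mathbb E\,a\le2\varepsilon^{2+1/p}$, so Lemma 3 below gives $\alpha\ge(p+1)/(2p+1)$.

These rewards are uniformly Hölder-smooth of order $p$ in $x$, so regret $\tilde O(n^{(p+1)/(2p+1)})$ is attainable [19], [20]. Hence every rational in $(1/2,1)$ is an exponent, and linear models give $1/2$. For $p>3$ the reward even has a Lipschitz Hessian in $\theta$.

## V. Proof of Theorem 1

The main task is to show that the game with payoff $a(\theta,x)$ has an approximately definable value. Mixed strategies and integrals are not available in formulas, so we must remove both.

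### Step 1: A definable substitute for integration

**Lemma 1.** *Let $f:[0,1]^j\to[0,1]$ range over a definable family. There is a number $\langle f\rangle\in[0,1]$, definable in the parameters of the family, such that $\langle f\rangle\le\int f$ and, for $0<\lambda\le1$,*

$$\langle f\rangle\le\lambda\quad\Longrightarrow\quad\int f\le\lambda\,(1+\log(1/\lambda))^j.$$

*For semialgebraic families the construction is semialgebraic and effective.*

*Proof.* For $j=1$ put $\langle f\rangle=\sup_{0<v\le1}v\cdot\mathrm{length}\{f\ge v\}$. By (F1), the length is a sum of boundedly many differences of endpoints, so it is definable. In the semialgebraic case a bound on their number can be found by search, using (F4).

Let $\psi(\lambda)=\lambda(1+\log(1/\lambda))$, with $\psi(0)=0$. Then

$$\langle f\rangle\le\int f\le\int_0^1\min\big(1,\langle f\rangle/v\big)\,dv=\psi(\langle f\rangle).$$

For general $j$, apply this operation to one coordinate at a time. The function $\psi$ is increasing and concave on $[0,1]$, so Jensen's inequality gives $\langle f\rangle\le\int f\le\psi^{\circ j}(\langle f\rangle)$. Finally, $\psi(\lambda)\ge\lambda$ implies $\psi^{\circ j}(\lambda)\le\lambda(1+\log(1/\lambda))^j$. ∎

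### Step 2: Uniform distributions nearly solve the game

Take $h=h_\vartheta$ in (2). Put $B=\varepsilon^{-\eta}$ and $S=\{\theta:r^*(\theta)\ge h^*+\varepsilon\}$.

**Lemma 2.** *There are an integer $K$, definable families $\mathcal A_1(\vartheta,\varepsilon),\dots,\mathcal A_K(\vartheta,\varepsilon)$ of sets of positive volume, and a definable function $N=N(\vartheta,\varepsilon)\ge0$ with the following properties. Let $\mu$ be the equal mixture of the uniform distributions on these sets. For all small $\varepsilon$, uniformly in $\vartheta$:*

*(a) If $N>0$, some distribution $\nu$ on $S$ has $\int a(\theta,x)\,d\nu(\theta)\le2B^2/N$ for every $x$.*

*(b) $N\le\varepsilon^{-c-4}$.*

*(c) Every $\theta$ with $r^*(\theta)\ge h^*+2\varepsilon$ has $N\int a(\theta,x)\,d\mu(x)\ge B^{-4}$.*

*Proof.* Set

$$I=\Big\lceil\frac{c(c+5)+3}{\eta}\Big\rceil+1,\qquad J=(c+1)I+\Big\lceil\frac{2c}\eta\Big\rceil+1,\qquad K=IJ.$$

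These integers do not depend on $\varepsilon$. For small $\varepsilon$, Lemma 1 gives

$$\langle f\rangle\le\lambda\ \text{ and }\ B^{-J-1}\le\lambda\le1\quad\Longrightarrow\quad\int f<B\lambda.\tag{3}$$

*Construction.* Start with $U_{1,1}=S$. For $i=1,\dots,I$, put $X_{i,0}=[0,1]^k$, and for $j=1,\dots,J$ define

$$
\begin{aligned}
X_{i,j}&=\{x\in X_{i,j-1}:\langle a(\cdot,x)\mathbf 1_{U_{i,j}}\rangle\ge B^{-i}\},\\
Y_{i,j}&=\{\theta\in U_{i,j}:\langle a(\theta,\cdot)\mathbf 1_{X_{i,j}}\rangle\ge B^{-j}\},\\
U_{i,j+1}&=U_{i,j}\setminus Y_{i,j}.
\end{aligned}
$$

Then put $U_{i+1,1}=U_{i,J+1}$. In words, $U$ holds the parameters not yet covered, $X$ holds the actions informative about them, and $Y$ holds the parameters that these actions cover.

The sets $\mathcal A_1,\dots,\mathcal A_K$ are the $X_{i,j}$, with any null set replaced by the whole cube. Being null is a definable condition by Lemma 1. Define

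$$N=\max_{i\le I,\ j\le J}B^i\langle\mathbf 1_{U_{i,j}}\rangle.$$

The construction has a fixed number of steps, so all these objects are definable in $(\vartheta,\varepsilon)$.

*Two invariants.* First,

$$\int_{X_{i,j-1}}a(\theta,x)\,dx\le B^{2-j}\qquad(\theta\in U_{i,j},\ 1\le j\le J+1).\tag{4}$$

This is trivial for $j=1$. For $j>1$ it follows from (3), because $\theta\notin Y_{i,j-1}$. Second,

$$\int_{U_{i,1}}a(\theta,x)\,d\theta\le2B^{2-i}\qquad(\text{all }x,\ 1\le i\le I+1).\tag{5}$$

This is trivial for $i=1$. To prove it for $i+1$, write $U=U_{i+1,1}$ and $X'=\{x:\int_Ua\,d\theta>B^{1-i}\}$. By (3), no point of $X'$ was removed from any $X_{i,j}$, so $X'\subseteq X_{i,J}$. Integrating (4) with $j=J+1$ over $U$ gives $\mathrm{vol}(X')\le B^{i-J}$.

Let $\xi=\varepsilon^2B^{-I}$. The choice of $J$ gives $B^{I-J}<\xi^c$, so by (1) every $x$ has a $\xi$-twin outside $X'$. Passing to this twin changes $h$ by at most $\xi$. It therefore changes $(r-h)^2$ by at most $4\xi$ and $\varepsilon/g$ by at most $\xi/\varepsilon$. So $a$ changes by at most $5\xi/\varepsilon\le B^{-I}$. Hence $\int_Ua\,d\theta\le B^{1-i}+B^{-I}$ for every $x$, which proves (5).

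*Proof of (a).* Let $\nu$ be uniform on a set $U_{i,j}$ attaining the maximum that defines $N$. This set has volume at least $NB^{-i}$, so (5) gives the claim.

*Proof of (b).* Let $\theta\in S$. On the $(\varepsilon/4)$-twins of its optimal action, $r(\theta,x)-h(x)\ge\varepsilon/2$. Thus $\int a(\theta,x)\,dx\ge(\varepsilon^3/8)(\varepsilon/4)^c$. Integrating (a) over $x$ gives (b) for small $\varepsilon$.

*Proof of (c).* First consider $\theta'\in Y_{i,j}$. Then $X_{i,j}$ has positive volume, and so $\mathrm{vol}(U_{i,j})\ge B^{-i}$. Applying (3) with $\lambda=\mathrm{vol}(U_{i,j})/B$ shows that

$$\mathrm{vol}(U_{i,j})\le B\langle\mathbf 1_{U_{i,j}}\rangle\le B^{1-i}N.$$

Integrate $a$ over $U_{i,j}\times X_{i,j}$ in both orders. By (4),

$$B^{-i}\,\mathrm{vol}(X_{i,j})\le B^{2-j}\,\mathrm{vol}(U_{i,j}).$$

Therefore $\mathrm{vol}(X_{i,j})\le B^{3-j}N$. Since $\int_{X_{i,j}}a(\theta',x)\,dx\ge B^{-j}$, we obtain

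$$\int a(\theta',x)\,d\mu(x)\ge\frac1{KB^3N}.\tag{6}$$

Now let $r^*(\theta)\ge h^*+2\varepsilon$, with optimal action $x^*$, and take $\xi=\varepsilon^{c+5}$. Every $\xi$-twin $\theta'$ of $\theta$ lies in $S$. It also has $r(\theta',x^*)-h(x^*)\ge g(x^*)$, so $a(\theta',x^*)\ge\varepsilon^2$.

If all these twins remained in $U_{I+1,1}$, then (1) and (5) would give $\varepsilon^{2+c(c+5)}\le2B^{1-I}$. This contradicts the choice of $I$. So some twin lies in some $Y_{i,j}$ and satisfies (6). Replacing that twin by $\theta$ changes $a$ by at most $2\xi$. By (b), this is at most half the right side of (6) for small $\varepsilon$. Since $2K\le B$ for small $\varepsilon$, (c) follows. ∎

Define

$$N_\eta(\varepsilon)=\max\Big\{\varepsilon^{-2},\ \sup_\vartheta N(\vartheta,\varepsilon)\Big\},\qquad\beta_\eta=\lim_{\varepsilon\to0}\frac{\log N_\eta(\varepsilon)}{\log(1/\varepsilon)}.$$

The supremum is over $md$ real variables, so $N_\eta$ is definable. By (b) and (F3), the limit exists and lies in $[2,c+4]$.

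Set $\gamma=\beta_\eta+5\eta$. By (c), we can choose $\varepsilon_0$ so that for all $\varepsilon\le\varepsilon_0$ and all $\vartheta$,

$$r^*(\theta)\ge h^*+2\varepsilon\quad\Longrightarrow\quad\int a(\theta,x)\,d\mu(x)\ge\varepsilon^\gamma.\tag{7}$$

### Step 3: Regret of the algorithm

We show that, with probability at least $1-\delta$,

$$\mathrm{Reg}(n)\le C\Lambda^4n^{1-1/\gamma}.\tag{8}$$

We may assume that $n$ is large. Except with probability $2n^2e^{-\Lambda/2}$, the noise summed over any $s$ consecutive rounds has absolute value at most $\sqrt{s\Lambda}$. Write $e(x)=r(\theta_\star,x)-h(x)$. On this event, a call TEST$(x,T)$ has three properties.

- **(T1)** An alarm has the sign of $e(x)$ and implies $|e(x)|>n^{-1/2}$.
- **(T2)** The number $s$ of plays satisfies $s\,e(x)^2\le9\Lambda+1\le10\Lambda$.
- **(T3)** If $Te(x)^2>9\Lambda$, an alarm occurs, unless the horizon ends first.

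*Number of epochs.* By (T1), the $n^{-1/2}$-twins of $\theta_\star$ are never eliminated. Hence $\mathrm{vol}(V)\ge n^{-c/2}$. An alarm in a balanced epoch multiplies the volume by at most $3/4$, so there are $O(\log n)$ balanced epochs.

Each draw is balanced with conditional probability at least $1/2$. By Azuma's inequality, $8\Lambda$ draws include at least $2\Lambda$ balanced ones, except with probability $e^{-\Lambda}$. For large $C_0$, there are therefore at most $8\Lambda$ epochs.

*Length of a stage.* Condition on the past and draw all pairs $(x,b)$ of the stage in advance. They are i.i.d. Write $a=a(\theta_\star,x)$ and $\bar a=\int a\,d\mu$.

If $ab\ge1$, the test is allowed at least $\lfloor10\Lambda/e(x)^2\rfloor$ plays, so (T3) forces an alarm. Moreover,

$$\Pr(ab\ge1)=\mathbb E\big[a\,\mathbf 1\{a\ge1/(2M)\}\big]\ge\bar a-\frac1{2M}.$$

Thus, except with probability $e^{-\Lambda}$, the stage has at most

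$$T'=\big\lceil2\Lambda/\max(\bar a,1/M)\big\rceil$$

trials, and it is completed without an alarm only if $\bar a<1/M$. By (7), completing the stage certifies

$$r^*(\theta_\star)<h^*+2\varepsilon.\tag{9}$$

*Regret of a stage.* By (9) for the preceding stage, the gap of $x$ is at most $4g(x)+|e(x)|$. In the first stage it is at most $1\le g(x)/\varepsilon_0$. Also $|e|\le g+e^2/\varepsilon$.

A trial with $s$ plays has $sg\le10\Lambda b\varepsilon$. Together with (T2), this gives $se^2\le10\Lambda\min(1,ab)$. The regret of the trial is therefore at most $C\Lambda Z$, where

$$Z=\varepsilon b+\min(1,ab)/\varepsilon.$$

Since $M\ge\varepsilon^{-2}$, we have $Z\le3\varepsilon M$. Since $M\le n$, we have $\mathbb Eb=1+\log(2M)\le\Lambda$. As $b$ is independent of $x$,

$$T'\,\mathbb EZ\le T'\Lambda(\varepsilon+\bar a/\varepsilon)\le6\Lambda^2\varepsilon M.$$

By Chernoff's bound, the first $T'$ values of $Z$ sum to at most $15\Lambda^2\varepsilon M$, except with probability $e^{-\Lambda}$. The stage therefore costs at most $C\Lambda^3\varepsilon^{1-\gamma}$.

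*Total.* The stages of one epoch cost at most $C\Lambda^3n^{1-1/\gamma}$, by summing a geometric series. By (9) and (T2), line 10 costs at most $4n^{1-1/\gamma}+\sqrt{10n\Lambda}$. Summing over epochs gives (8). The failure probabilities total at most $\delta$ when $C_0$ is large.

Each epoch has $O(n\Lambda)$ trials and adds one constraint to $V$. This gives the operation and storage counts.

### Step 4: The matching lower bound

**Lemma 3.** *Let $n\ge4$ and let $h$ be a measurable reference function. Suppose that a distribution $\nu$ on $\{\theta:r^*(\theta)\ge h^*+\varepsilon\}$ satisfies $\int a(\theta,x)\,d\nu(\theta)\le1/(100n)$ for all $x$. Then $R(n)+\sqrt n\ge0.9\,n\varepsilon$.*

*Proof.* We may assume $n\varepsilon>\sqrt n\ge2$. Run any policy with mean reward $h$. Let $\tau$ be the first time at which $\sum_{t\le\tau}g(x_t)\ge n\varepsilon$. Since $\varepsilon\le g\le2$, we have $\tau\le n$, and the sum is at most $2n\varepsilon$.

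Put $Q_\theta=\sum_{t\le\tau}(r(\theta,x_t)-h(x_t))^2$. The hypothesis gives $\int\mathbb E_hQ_\theta\,d\nu\le1/50$. Fix $\theta$ with $r^*(\theta)\ge h^*+\varepsilon$ and $\mathbb E_hQ_\theta\le1/50$.

The Kullback–Leibler divergence between the laws of the stopped history under $h$ and under $\theta$ is $\mathbb E_hQ_\theta/2$. The inequalities of Markov and Pinsker give

$$\Pr_\theta(Q_\theta\le1)\ge1-1/50-\sqrt{1/200}>0.9.$$

On this event, Cauchy–Schwarz gives $\mathrm{Reg}(n)\ge\sum_{t\le\tau}g(x_t)-\sqrt{nQ_\theta}\ge n\varepsilon-\sqrt n$. ∎

Suppose $\beta_\eta>2$, and take $\varepsilon=n^{-1/(\beta_\eta-3\eta)}$. For large $n$, some $\vartheta$ has $N(\vartheta,\varepsilon)\ge N_\eta(\varepsilon)/2\ge200B^2n$. Lemmas 2(a) and 3 then give $R(n)+\sqrt n\ge0.9\,n\varepsilon$. Combining this with (8) at $\delta=1/n$ yields

$$1-\frac1{\beta_\eta-3\eta}\le\liminf_n\frac{\log(R(n)+\sqrt n)}{\log n}\le\limsup_n\frac{\log(R(n)+\sqrt n)}{\log n}\le1-\frac1{\beta_\eta+5\eta}.\tag{10}$$

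If $\beta_\eta=2$, the first inequality is trivial.

The two outer terms differ by at most $3\eta$, and the middle terms do not depend on $\eta$. Hence the limit $\alpha$ exists and lies in $[1/2,1)$. This proves (i). It also gives $1-1/\gamma\le\alpha+3\eta$, so (8) proves (iii).

For (ii), use the decision procedure in (F4) to search for a valid Hölder bound and a valid VC bound. These determine $c$, $m$, $I$ and $J$. Steps 1 and 2 then produce a semialgebraic formula for $N_\eta$.

Enumerate rationals $\beta$, deciding for each whether $\varepsilon^\beta N_\eta(\varepsilon)$ stays between two positive constants near zero. By (F4) the search ends, and it returns $\beta_\eta$. By (10), the number $1-1/\beta_\eta$ is within $3\eta$ of $\alpha$. ∎

## VI. Proof of Theorem 2

Below $\sqrt n$, regret can come from losses too small to notice, so the order of exploration matters. We build a model in which a harmless order exists when a certain graph is acyclic, while a short cycle forces a loss. The graph simulates a counter machine.

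### Step 1: The graph

Consider a deterministic machine with states $1,\dots,Q$ and a fixed number $p$ of counters. It starts in state 1 with all counters zero. At each step it reads its state and which counters vanish, chooses a new state, and changes each counter by at most one. It runs forever. Some states are *marked*, and $\mathcal T$ is the set of times at which its state is marked.

Counter machines simulate Turing machines [21]. For a suitable absolute constant $p$, we can therefore arrange either of the following.

- $\mathcal T$ is empty if a given Turing machine never halts, and contains all large integers otherwise.
- $\mathcal T=\{t_1<t_2<\cdots\}$ is infinite, with $t_{j+1}\ge2^{t_j}$.

Let $\kappa=p+2$ and $\mathcal Z=[0,1]^\kappa$. At scale $s$, the configuration at time $t$ with state $i$ and counters $c_1,\dots,c_p$ has *code* $(i/Q,sc_1,\dots,sc_p,st)$. The last coordinate is the *clock*.

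Let $E\subseteq(0,1]\times\mathcal Z^2$ consist of the triples $(s,z,z')$ in which the first coordinate of $z$ encodes a state and one of the following holds.

- *Step:* $z'$ results from $z$ by one transition. A counter is read as zero when its coordinate is below $s/2$. Counters change in units of $s$, and the clock increases by $s$.
- *Reset:* the state of $z$ is marked, its clock is at least $1/2$, and $z'$ is the initial code.

The set $E$ is semialgebraic. Let $G_s$ be the directed graph on $\mathcal Z$ with an edge $z\to z'$ whenever $\mathrm{dist}((s,z,z'),E)<3s^3$.

**Lemma 4.** *For small $s$, if $\mathcal T\cap[1/(3s),2/s]$ is empty, then $G_s$ is acyclic.*

*Proof.* Suppose there is a cycle, and label each edge by a nearby triple of $E$. A step edge raises the clock by at least $s-9s^3\ge s/2$, so the cycle contains a reset. Consider the $t$ step edges between that reset and the next one, which may be the same edge. The clock stays in $[0,1]$, so $t\le2/s$.

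By induction, after $i\le t$ steps the vertex is within $(3+9i)s^3\le21s^2$ of the code at time $i$. Indeed, for small $s$, errors of this size change neither the state nor a zero test. The next reset then shows that $t\in\mathcal T$ and $st\ge1/2-24s^2\ge1/3$. This is a contradiction. ∎

### Step 2: The model

Choose a rational $\zeta\in(0,1/4)$ with $1/2-\zeta>b$. Choose a large even $A$ such that $A'=(1/2+\zeta)A$ is an integer, $A\ge16$ and $\zeta A\ge3$. Put

$$b_0=\frac12-\zeta+\frac{4\kappa}A,\qquad b_1=\frac{1/2-4/A}{1+\zeta}.$$

For large $A$, we have $b<b_0<b_1<1/2$.

The parameter is $\theta=(s,z,u)\in[0,s_0]\times\mathcal Z\times[0,1]$, where $s_0$ is a small rational determined by $Q$ and $A$. An action is a pair $(z',u')\in\mathcal Z\times[0,1]$ together with a bit that labels it a *probe* or a *guess*. For $s>0$ define

$$\omega=\frac{\|z-z'\|}{s^4}+\frac{|u-u'|}{s^{A-2}},\qquad P=s^{A/2}\Big(1-\frac{\mathrm{dist}((s,z,z'),E)}{s^3}\Big)_+,$$

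and

$$r=\begin{cases}\frac12+s-s(1-\omega)_+-P&\text{for a probe},\\[2pt]\frac12+s+s^{A'}\min\{1,(2-\omega)_+\}&\text{for a guess}.\end{cases}$$

Put $r=1/2$ at $s=0$. This model is continuous and semialgebraic.

A guess is optimal when $\omega\le1$, and always has gap at most $s^{A'}$. Probes can locate $(z,u)$ through the dip of depth $s$. Probing a successor of $z$ incurs the penalty $P$.

### Step 3: Without cycles, regret is small

Let $\Lambda=C\log n$ and use the noise event from Section V. Its failure contributes $O(1)$ to the expected regret. The case $s=0$ has no regret, so let $s>0$. The policy has two parts.

*Estimating the scale.* Repeat a fixed guess, and let $\hat s$ be the average reward minus $1/2$. Stop at the first time $t$ with $\sqrt{\Lambda/t}\le\min(\hat s_+,s_0)^4$.

Since $|\hat s-s|\le s^{A'}+\sqrt{\Lambda/t}$, this takes $O(\Lambda s^{-8})$ rounds and costs $O(\Lambda)$. At the stopping time, $\hat s\le2s$ and $|\hat s-s|\le17s^4$. If $\hat s\le n^{-1/A}$, keep playing the same guess. This costs $ns^{A'}=O(n^{1/2-\zeta})$.

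*Scanning.* Otherwise, take grids of mesh $\hat s^4/8$ in $\mathcal Z$ and $\hat s^{A-2}/8$ in $[0,1]$. If $G_{\hat s}$ is acyclic, order the first grid so that all edges point forward. If it is not, use any order.

For each $z'$ in that order and each $u'$, play the probe $(z',u')$ for $\lceil256\Lambda/\hat s^2\rceil$ rounds. Once an average falls below $1/2+3\hat s/4$, play the corresponding guess forever.

Each average has noise at most $\hat s/16$. So the scan cannot stop at a point with $\omega\ge1$, and it must stop at a point with $\omega\le1/2$. The final guess is therefore optimal, and the scan never passes the grid point $\hat z$ nearest to $z$.

The scan takes $O(\Lambda s^{-A-4\kappa})$ rounds. The missed bonus costs $s^{A'}$ per round. The dip affects $O(1)$ grid points and costs $O(\Lambda/s)$ in total. Since $s\ge n^{-1/A}/2$, these costs sum to $O(\Lambda n^{b_0})$.

If a probe at $z'$ has $P>0$, then

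$$\mathrm{dist}((\hat s,\hat z,z'),E)<s^3+17s^4<3\hat s^3,$$

so $\hat z\to z'$ is an edge of $G_{\hat s}$. If this graph is acyclic, $z'$ comes after $\hat z$ and is never probed. Hence the penalties total zero when $G_{\hat s}$ is acyclic, and at most $O(\Lambda s^{-A-4\kappa})$ otherwise.

If $\mathcal T$ is empty, Lemma 4 now gives $R(n)\le n^{b_0+o(1)}$.

For the sparse set $\mathcal T$, take $n=t_{j+1}$. A scanned scale has $2/\hat s<n$, so a cycle requires $1/(3\hat s)\le t_j=O(\log n)$. The penalties are then $n^{o(1)}$. Thus $R(n)\le n^{b_0+o(1)}$ along this subsequence.

### Step 4: A cycle forces large regret

Let $n$ be large and put $s=n^{-1/(A'+A/2)}$. Suppose that some $t\in\mathcal T$ lies in $[1/(2s),1/s]$. The codes $z_0,\dots,z_t$ then satisfy $(s,z_i,z_{i+1})\in E$, with indices taken modulo $t+1\le2/s$.

Draw $\theta=(s,z_i,u)$ with $i$ and $u$ uniform, and let $h\equiv1/2+s$. Write $P_i(x)$ for the penalty of $x$ under $z_i$, with $P_i=0$ for guesses. Let $\bar P$ be its average over $i$.

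A probe meets the dip only if $\|z'-z_i\|<s^4$, and in that case $P_{i-1}(x)\ge s^{A/2}/2$. Averaged over $u$, the squared dip is therefore at most $4s^{A/2}P_{i-1}(x)$. It follows that every action satisfies

$$\mathbb E_\theta(r(\theta,x)-h)^2\le10s^{A/2}\bar P(x)+s^{2A'}.\tag{11}$$

Fix a policy and put $\rho=s^{3-A/2}$. Stop when the running sum of $\bar P$ over the played actions first reaches $\rho$, or at time $n$. The stopped sum is at most $2\rho$.

Compare two joint laws of $\theta$ and the stopped history. In the first, rewards have mean $h$. In the second, they have mean $r(\theta,\cdot)$. By (11), the divergence of the first from the second is at most

$$\tfrac12\big(20s^3+ns^{2A'}\big)\le11s^3.$$

By Pinsker's inequality, their total variation distance is at most $s/4$ for large $n$.

For each fixed stopped history, we claim that the regret of its actions is at least $\rho$ for a set of $\theta$ of prior probability at least $s/2$. There are two cases.

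- If the sum reached $\rho$, then some index $i$ has total penalty at least $\rho$. That index has probability at least $s/2$.
- Otherwise all $n$ rounds were played. An action has gap at least $s^{A'}$ unless $|u-u'|<2s^{A-2}$. By Markov's inequality, with probability at least $1/2$ over $u$, the regret is at least $ns^{A'}/2=s^{-A/2}/2\ge\rho$.

Under the first law, $\theta$ is independent of the history, so this event has probability at least $s/2$. Under the second law it has probability at least $s/4$. Hence

$$R(n)\ge\rho s/4=n^{b_1}/4.$$

For a halting machine this holds for all large $n$. For the sparse set $\mathcal T$ it holds at $n=t_j^{A'+A/2}$. Together with Step 3, this proves both parts of Theorem 2. ∎

## VII. Conclusion

Every definable Hölder bandit model on compact sets has a minimax regret exponent once regret is floored at $\sqrt n$. Elimination with uniform sampling comes arbitrarily close to that exponent, and for semialgebraic models the exponent is computable. No smaller polynomial floor allows either existence or computability.

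Two questions remain open. We obtain $\alpha$ as a limit of approximations, and we do not know whether it is always rational for semialgebraic models. Our algorithm also does not use gradient steps, and we do not control its constants in terms of $d$. It remains to determine which models allow the optimal exponent at the $O(d)$ cost per round sought in [1].
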